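# Sharp Thresholds for Finite-Variance Stochastic Gradients in Generalized Linear Mixed Models via a Weighted Fisher Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient samplers for generalized linear mixed models (GLMMs) use Fisher's identity to replace the marginal score by an average of complete-data scores. We ask whether this estimator has finite variance, and whether any unbiased estimator does. The answers differ already for a Poisson model with standard normal covariates, $q$ random effects and more than $q$ observations in each of $n$ groups. Let $\tau$ be the largest eigenvalue of the covariance of the random slopes. Fisher's identity has finite variance if and only if $\tau<1$, whereas a closed-form weighted version has finite variance for all $\tau<q+1$. If $\tau>q+1$ and some covariate has no random slope, then no unbiased estimator has finite variance. The coefficient of that covariate then has optimal estimation rate $n^{-\frac12\sqrt{\tau/(q+1)}+o(1)}$, which is faster than root-$n$. We also prove a bound for logistic and Poisson GLMMs that holds for every dataset and parameter value. With optimal weights, the Monte Carlo variance of the fixed-effect gradient is at most $\nu$ times the observed information, where $\nu$ is the largest variance of a linear predictor. For every $\nu$, this factor cannot be reduced below $\nu/8$.

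## 1 Introduction

GLMMs describe clustered binary and count data through group-specific random effects. Integrating these effects out gives a likelihood whose gradient has no closed form. Baek, Agazzi, Medeiros and Berchuck [1] estimate this gradient by Fisher's identity, using $R$ conditional draws of the random effects. They insert the estimate into stochastic gradient Langevin dynamics (SGLD) and correct the output for the gradient noise. Their error bound assumes that the noise has bounded variance, and they leave the choice of $R$ open.

This paper starts from a detail of their Poisson experiment. The random effect variances had to be lowered from $1.5$ to $0.4$, and even then some simulated counts were implausibly large. The reason is that a normal slope times a normal covariate has exponential tails, so the counts have power-law tails. It is therefore natural to ask whether the stochastic gradient has a variance at all. When it does not, is the fault in Fisher's identity or in the model?

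**Missing Information and Reparameterization.** The Monte Carlo variance in Fisher's identity is the missing information of Louis [2]. Reducing it by reparameterization is an established idea [3–6], and it is known that large counts favor centering. Tan and Nott [7] construct partially non-centered GLMMs from observed counts or fitted weights, and Tan [8] extends the construction to all population parameters. Our estimators are the complete-data scores of such parameterizations. Equivalently, they use the first-order control variates of [9]. The constructions in [6–8] are motivated by Gaussian approximation. We are not aware of an earlier finite-sample bound on the fraction of missing information they leave. The later work [10] treats a different problem of SGLD, its instability in the variance parameters, and retains the unweighted gradient.

**Information in GLMMs.** Our bounds involve the working information of penalized quasi-likelihood [11]. Jiang, Wand and Bhaskaran [12] derive the asymptotic information in a GLMM as both the number and the size of the groups grow, under moment conditions. We keep the group size fixed and determine when the information is finite. Rates faster than root-$n$ are familiar for singular densities [13]. Here they occur in a smooth model in which all covariates and random effects are normal.

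We make three contributions: (i) a bound on the number of draws needed by a weighted Fisher identity, which is free of the counts, the group size and the dimension, and is sharp up to a factor of 8; (ii) the exact thresholds at which Fisher's identity, and then every unbiased gradient, loses its variance; and (iii) the optimal exponent of the estimation rate beyond the second threshold.

## 2 Background on GLMMs and Stochastic Gradients

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\preceq$ for the positive semidefinite order. The diagonal matrix with diagonal $\omega$ is $D_\omega$.

### 2.1 The model

We describe one group, and add an index $i\le n$ when needed. The group has responses $Y=(Y_1,\dots,Y_m)$ and designs $X\in\mathbb R^{m\times p}$ and $Z\in\mathbb R^{m\times q}$, with rows $x_t^\top$ and $z_t^\top$. Given $\gamma\sim\mathcal N_q(0,\Sigma)$, with $\Sigma\succ0$, the responses are independent and
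$$p(Y_t\mid\gamma)\propto\exp\{Y_t\eta_t-b(\eta_t)\},\qquad \eta=X\beta+Z\gamma .$$
Put
$$\mu_t=b'(\eta_t),\qquad w_t=b''(\eta_t),\qquad \nu=\max_t z_t^\top\Sigma z_t .$$

**Assumption 1.** The cumulant $b$ is three times continuously differentiable, $b''>0$, and $|b'''|\le b''$.

This holds for logistic, binomial and Poisson regression, and is in force throughout.

Let $f(\beta)=-\log p(Y\mid\beta,\Sigma)$, with gradient $g$ and Hessian $H$ in $\beta$. The symbols $\mathbb E_Y$ and $\mathbb V_Y$ denote mean and covariance under $p(\gamma\mid Y,\beta,\Sigma)$, with the design fixed. We write $\bar w=\mathbb E_Yw$.

### 2.2 Fisher's identity and gradient noise

Fisher's identity states that $g=\mathbb E_YG_0$, where $G_0=X^\top(\mu-Y)$. Suppose an unbiased estimator $G$ of $g$ is averaged over $R$ independent conditional draws. By [1, Lemma 3.1], the gradient from a randomly chosen group has covariance
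$$\Psi=\Psi_0+\frac1{nR}\sum_{i=1}^n\mathbb V_{Y_i}(G_i),$$
where $\Psi_0$ is the empirical covariance of $g_1,\dots,g_n$. In a regular, correctly specified model, $\Psi_0$ and $n^{-1}\sum_iH_i$ both estimate the Fisher information. We therefore call $R$ *adequate* if
$$\frac1R\sum_i\mathbb V_{Y_i}(G_i)\preceq\sum_iH_i .$$
Beyond this point, further draws can asymptotically reduce the noise by at most one half.

We study only the fixed effects. The complete-data score for $\Sigma$ is quadratic in $\gamma$, so it has moments of all orders under the model.

## 3 Weighted Stochastic Gradients for GLMMs

### 3.1 Deriving a family of estimators

For $C\in\mathbb R^{q\times p}$ and weights $\omega\in[0,\infty)^m$, define
$$G_C=(X-ZC)^\top(\mu-Y)-C^\top\Sigma^{-1}\gamma,$$
$$Q_\omega(C)=(X-ZC)^\top D_\omega(X-ZC)+C^\top\Sigma^{-1}C .$$
The matrix $C$ may depend on the data and the parameters, but not on the draw $\gamma$.

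**Lemma 3.1.** For every $C$, we have $\mathbb E_YG_C=g$ and $\mathbb V_Y(G_C)=Q_{\bar w}(C)-H$.

*Proof.* See Section S1.

Completing the square gives
$$Q_\omega(C)=L(\omega)+(C-C_\omega)^\top A_\omega(C-C_\omega),\tag{1}$$
where
$$A_\omega=Z^\top D_\omega Z+\Sigma^{-1},\qquad C_\omega=A_\omega^{-1}Z^\top D_\omega X,\qquad L(\omega)=Q_\omega(C_\omega).$$
We write $G[\omega]=G_{C_\omega}$. Fisher's identity corresponds to $\omega=0$, and $G[\bar w]$ has the smallest covariance among all $G_C$.

Since $L(\omega)$ is the minimum of $Q_\omega$, it is nondecreasing and concave in $\omega$, and $L(K\omega)\preceq KL(\omega)$ for $K\ge1$. For positive weights, the Woodbury formula gives
$$L(\omega)=X^\top(D_\omega^{-1}+Z\Sigma Z^\top)^{-1}X .\tag{2}$$

### 3.2 The number of draws

Without weights, the number of draws must grow with the counts.

**Proposition 3.2.** Consider a Poisson GLMM with fixed and random intercepts, both indexed by $0$, and let $\bar Y=n^{-1}\sum_{i,t}Y_{it}$. At any parameter value solving the likelihood equation for $\beta_0$, every adequate $R$ for $G_0$ satisfies
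$$R+1\ge \bar Y/(\Sigma^{-1})_{00}.$$

*Proof.* See Section S1.

Our first main result shows that optimal weights remove this dependence. It does not assume that the data come from the model.

**Theorem 3.3.**

(a) For every $Y,X,Z,\beta$ and $\Sigma$,
$$\frac{L(\bar w)}{1+\nu}\preceq\mathbb E_YL(w)\preceq H\preceq L(\bar w),\qquad\text{and hence}\qquad \mathbb V_Y(G[\bar w])\preceq\nu H .$$

(b) For every $\nu>0$ and $K<\nu/8$, there is a Poisson GLMM with this value of $\nu$ and with $p=1$, together with values of $Y$ and $\beta$, such that $\mathbb V_Y(G_C)>KH$ for all $C$.

*Proof.* See Section S2.

**Remark.** Any $R\ge\max_i\nu_i$ is thus adequate at every $\beta$. Equivalently, the best linear reparameterization leaves a fraction of missing information of at most $\nu/(1+\nu)$. Since $Z$ is arbitrary, the theorem also covers nested and crossed random effects, viewed as a single group.

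### 3.3 Practical choice of the weights

The weights $\bar w$ are themselves intractable integrals. Each of the following computable substitutes keeps the estimator unbiased.

**Proposition 3.4.**

(a) *Mode weights.* If $\hat w$ is the value of $w$ at the conditional mode of $\gamma$, then
$$\mathbb V_Y(G[\hat w])\preceq\big\{(1+\nu)e^{2\sqrt{q\nu}+\nu/2}-1\big\}H .$$

(b) *Pilot weights.* Let $\omega$ be the average of $w$ over $R_0\ge4(p+q)\nu/\alpha$ independent preliminary draws. With probability at least $1-\alpha$ over these draws,
$$\mathbb V_Y(G[\omega])\preceq(1+2\nu)H.$$

(c) *Count weights.* If the design is fixed and $Y$ is generated by the Poisson GLMM at $(\beta,\Sigma)$, then
$$\mathbb E\,G[Y]G[Y]^\top\preceq(1+\nu)^2\,\mathbb EL(\mu)\preceq(1+\nu)^2\,\mathbb E\,gg^\top .$$

*Proof.* See Section S3.

Only the gradient step of the sampler in [1] changes.

> **Algorithm 1: Weighted gradient for one group**
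> 1. Choose $\omega$ by one of the rules in Proposition 3.4.
> 2. Solve the $q\times q$ system $A_\omega C=Z^\top D_\omega X$.
> 3. Draw $\gamma_1,\dots,\gamma_R$ from $p(\gamma\mid Y,\beta,\Sigma)$.
> 4. Return $R^{-1}\sum_rG_C(\gamma_r)$.

## 4 Theoretical Considerations for Random Slopes

We now return to the question of the introduction.

**Assumption 2.** The groups are independent and identically distributed, each with $m$ Poisson responses. The covariates are $z_t=(1,u_t)$ and $x_t=(1,u_t,v_t)$, where $u_t\in\mathbb R^{q-1}$, $v_t\in\mathbb R^k$, $q\ge2$ and $k\ge0$. The vectors $(u_t,v_t)$ are standard normal, and are independent of each other and of $\gamma$.

Write $\beta=(\beta_0,\beta_u,\beta_v)$ and $\gamma=(\gamma_0,\gamma_u)$, so that $\beta_v$ collects the coefficients with no random slope. Let $\tau$ be the largest eigenvalue of $\operatorname{Cov}(\gamma_u)$. Define an exponent $\kappa$ and a threshold $\tau_c$ as follows.

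| Group size | $\kappa$ | $\tau_c$ |
|---|---|---|
| $m>q$ | $\sqrt{(q+1)/\tau}$ | $q+1$ |
| $m=q$ | $1/2+\sqrt{q/\tau}$ | $4q$ |
| $m<q$ | $\infty$ | $\infty$ |

Then $\kappa>1$ exactly when $\tau<\tau_c$.

### 4.1 Existence of a finite-variance gradient

Gradients in the next theorem are evaluated at the data-generating parameter. Expectations are over covariates, responses and draws.

**Theorem 4.1.** Let Assumption 2 hold.

(a) If $\tau<1$, then $\mathbb E|G_0|^2<\infty$. If $\tau\ge1$, every coordinate of $G_0$ has infinite second moment, and so does its average over any finite number of draws.

(b) If $k=0$ or $\tau<\tau_c$, then $\mathbb E|G[Y]|^2<\infty$. In particular, the Fisher information is finite.

(c) If $k\ge1$ and $\tau>\tau_c$, the Fisher information for each coordinate of $\beta_v$ is infinite. Hence every estimator that is unbiased for $g$ given the data has infinite second moment.

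*Proof.* See Sections S4 and S5.

**Remark.** The intuition for $q+1$ is as follows. A group contains $s$ counts of size $y$ with probability about $y^{-\sqrt{s/\tau}}$. One such count gives Fisher's identity a variance of order $y$. However, the random effects can absorb $q$ large counts, and only the next one carries information of order $y$ about $\beta_v$.

Ordinary centering does not close the gap between the two thresholds. It corresponds to $C=(I_q,0)$, which leaves the $\beta_v$ coordinates of $G_0$ unchanged.

For an observed dataset all variances are finite, and the first threshold appears as a polynomial cost.

**Corollary 4.2.** Let Assumption 2 hold with $\tau>1$. Fix $\varepsilon>0$ and a compact set $\mathcal K$ of positive definite matrices. With probability tending to one, the following hold at all parameter values $(\beta',\Sigma')$ with $\Sigma'\in\mathcal K$.

(a) If the likelihood equation for the intercept holds, every adequate $R$ for $G_0$ is at least $n^{\sqrt\tau-1-\varepsilon}$.

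(b) A number $R=O(\log n)$ is adequate for $G[\bar w]$.

*Proof.* See Section S5.

### 4.2 Asymptotics beyond the threshold

The second threshold also changes the statistical problem. Let $\rho=1/(2\min\{\kappa,1\})$, so that $\rho>1/2$ exactly when $\tau>\tau_c$.

**Theorem 4.3.** Let Assumption 2 hold with $k\ge1$, and let $\varepsilon>0$.

(a) There is an estimator with $|\hat\beta_v-\beta_v|=O_P(n^{-\rho+\varepsilon})$. It uses no knowledge of $(\beta,\Sigma)$ other than whether $\tau>\tau_c$.

(b) If one coordinate of $\beta_v$ is increased by $n^{-\rho-\varepsilon}$, the law of the $n$ groups changes by $o(1)$ in total variation. The exponent $\rho$ is therefore locally minimax, even when all other parameters are known.

*Proof.* See Section S6.

## 5 Illustration: Count Data with One Random Slope

As we read it, the count experiment in [1, Section 5.3] satisfies Assumption 2 with $m=10$, $q=2$, $k=0$ and $\tau=0.4$. Equation (7) below shows that, for $a>0$, $\mathbb E\mu_t^a$ is finite exactly when $a^2\tau<1$. The simulated counts therefore have infinite variance, which accounts for the extreme maxima reported there.

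At $\tau=1.5$, the value used in the other experiments of [1], the counts would have infinite mean and Fisher's identity would have infinite variance. An adequate $R$ would grow at least like $n^{0.22}$, while $G[Y]$ has finite variance with one draw. If a covariate without a random slope is added, the second threshold is $\tau_c=3$.

For the under-coverage they observe, the authors of [1] suggest that the exponential link gives the posterior of $\beta$ super-exponentially decaying tails, in violation of their smoothness assumption. When $X=Z$, however, Lemma 3.1 with $C=I_q$ and Theorem 3.3 give $0\preceq H\preceq\Sigma^{-1}$. At fixed $\Sigma$, the marginal gradient is thus globally Lipschitz in $\beta$. This rules out one proposed cause. It does not identify the actual cause, since $\tau=0.4$ lies below both thresholds.

## 6 Discussion

We have separated two sources of gradient noise in GLMMs. The first is created by Fisher's identity and can be controlled by one small linear solve per group. The second belongs to the marginal score itself, and becomes infinite where estimation becomes faster than root-$n$.

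The results concern gradient noise under exact conditional draws. They do not bound the bias of an inner Markov chain or the mixing time of SGLD. We have also not determined the best constant between $\nu/8$ and $\nu$, the finiteness of the information at $\tau=\tau_c$, or the subpolynomial factors in Theorem 4.3.

## Supplementary Material

### S1 Proofs of Lemma 3.1 and Proposition 3.2

Let
$$F(\beta,\gamma)=\sum_t\{b(\eta_t)-Y_t\eta_t\}+\tfrac12\gamma^\top\Sigma^{-1}\gamma .$$
The conditional density of $\gamma$ is proportional to $e^{-F}$, and $\nabla_\gamma^2F=A_w\succeq\Sigma^{-1}$. It therefore has Gaussian tails, locally uniformly in $\beta$. By Assumption 1, $b$ and its first three derivatives grow at most exponentially. This justifies the differentiations under the integral and the integration by parts below.

By translation invariance, up to an additive constant,
$$f(\beta+h)=-\log\int e^{-F(\beta+h,\gamma-Ch)}\,d\gamma .$$
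At $h=0$, the map $h\mapsto F(\beta+h,\gamma-Ch)$ has gradient $G_C$ and Hessian $Q_w(C)$. Differentiating twice gives $g=\mathbb E_YG_C$ and $H=Q_{\bar w}(C)-\mathbb V_Y(G_C)$, which proves the lemma.

For the proposition, take the intercept column of $C$ to be the unit vector of the random intercept. The lemma gives $H_{00}\le(\Sigma^{-1})_{00}$. Taking $C=0$ instead gives
$$\mathbb V_Y(G_0)_{00}=\sum_t\mathbb E_Y\mu_t-H_{00}=\sum_tY_t+g_0-H_{00}.$$
The terms $g_0$ sum to zero over the groups. Adequacy therefore implies
$$n\bar Y\le(R+1)\sum_i(H_i)_{00}\le(R+1)\,n\,(\Sigma^{-1})_{00}.\qquad∎$$

### S2 Proof of Theorem 3.3

**Part (a).** Replacing $Z$ by $Z\Sigma^{1/2}$, we may assume that $\Sigma=I$ and $|z_t|^2\le\nu$. It suffices to test the inequalities in one direction of $\beta$ at a time, so we may also assume that $X$ is a single column $x$.

We use the Brascamp–Lieb inequality [14, Theorem 4.1]. For a density proportional to $e^{-F}$, with $F$ twice continuously differentiable and $\nabla^2F\succ0$, it states that
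$$\operatorname{Var}\phi\le\mathbb E[\nabla\phi^\top(\nabla^2F)^{-1}\nabla\phi]$$
for all continuously differentiable $\phi$ with finite variance.

*Step 1.* Take $\phi=x^\top\mu$. Lemma 3.1 with $C=0$ gives
$$H\ge\mathbb E_Y\big[x^\top D_wx-x^\top D_wZA_w^{-1}Z^\top D_wx\big]=\mathbb E_YL(w).$$
This step is a case of [14, Theorem 4.2]. The inequality $H\le L(\bar w)$ is Lemma 3.1 with $C=C_{\bar w}$.

*Step 2.* Take $\phi=\sum_ta_tw_t$ with constants $a_t$. Then $\nabla\phi=Z^\top D_w^{1/2}y$, where $y_t=a_tb'''(\eta_t)/\sqrt{w_t}$. We have $D_w^{1/2}ZA_w^{-1}Z^\top D_w^{1/2}\preceq I$, and $y_t^2\le a_t^2w_t$ by Assumption 1. Hence
$$\mathbb E_Y\Big|\sum_t(w_t-\bar w_t)a_t\Big|^2\le\sum_t\bar w_t|a_t|^2 .\tag{3}$$
Summing over coordinates extends (3) to vectors $a_t$, and to matrices with the Frobenius norm.

*Step 3.* Let $\bar c=C_{\bar w}$, $r=x-Z\bar c$ and $\ell=L(\bar w)$. The definition of $\bar c$ is equivalent to $Z^\top D_{\bar w}r=\bar c$. Consequently
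$$\ell=r^\top D_{\bar w}r+|\bar c|^2=r^\top D_{\bar w}x .$$
For every $c$, the Cauchy–Schwarz inequality gives
$$r^\top D_wx=r^\top D_w(x-Zc)+(Z^\top D_wr)^\top c\le\big(r^\top D_wr+|Z^\top D_wr|^2\big)^{1/2}Q_w(c)^{1/2}.$$
Choose $c=C_w$, take expectations and apply Cauchy–Schwarz again:
$$\ell^2\le\mathbb E_Y\big[r^\top D_wr+|Z^\top D_wr|^2\big]\,\mathbb E_YL(w).$$
The vector $Z^\top D_wr$ has mean $\bar c$. By (3) with $a_t=r_tz_t$,
$$\mathbb E_Y|Z^\top D_wr|^2\le|\bar c|^2+\nu\,r^\top D_{\bar w}r .$$
Thus $\ell^2\le(1+\nu)\,\ell\,\mathbb E_YL(w)$, which is the remaining inequality. Finally, $\mathbb V_Y(G[\bar w])=\ell-H\le\nu H$.

**Part (b).** Take $\Sigma=I_q$, $m=2^q$, $x_t=1$ and $Y=0$. Let $z_t$ range over $\{\pm\sqrt{\nu/q}\}^q$. Writing $\beta=\vartheta+\log(q2^{-q})$, we have
$$\sum_t\mu_t=qe^{\vartheta+T_q},\qquad T_q=\sum_{j=1}^q\log\cosh\big(\sqrt{\nu/q}\,\gamma_j\big).$$
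The symmetry $\gamma\mapsto-\gamma$ gives $\sum_t\bar w_tz_t=0$. Hence $C_{\bar w}=0$ and $L(\bar w)=\sum_t\bar w_t=f'$, so that $\min_C\mathbb V_Y(G_C)=f'-f''$.

Suppose the claim fails. Then, for every $q$, the convex function
$$\varphi_q(\vartheta)=f(\beta)/q=-q^{-1}\log\mathbb E\exp(-qe^{\vartheta+T_q})$$
satisfies $\varphi_q'\le(1+K)\varphi_q''$ on $\mathbb R$.

The quantity $q\log\cosh(\sqrt{\nu/q}\,\gamma_1)$ lies in $[0,\nu\gamma_1^2/2]$ and converges to the upper endpoint. By dominated convergence,
$$q^{-1}\log\mathbb Ee^{q\lambda T_q}\to-\tfrac12\log(1-\lambda\nu)\qquad(\lambda<1/\nu).$$
By Fatou's lemma, the limit is $+\infty$ for $\lambda\ge1/\nu$. This limit is lower semicontinuous and essentially smooth. By the Gärtner–Ellis theorem [15, Theorem 2.3.6], $T_q$ satisfies a large deviation principle with speed $q$ and good rate function
$$I(y)=y/\nu-\tfrac12-\tfrac12\log(2y/\nu),\qquad y>0 .$$
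The function $y\mapsto-e^{\vartheta+y}$ is continuous and bounded above. Varadhan's lemma [15, Theorem 4.3.1] therefore gives
$$\varphi_q(\vartheta)\to\varphi(\vartheta)=\min_{y>0}\{e^{\vartheta+y}+I(y)\}.$$

By convexity, the convergence is locally uniform. Hence $\varphi'\le(1+K)\varphi''$ in the sense of distributions. The implicit function theorem shows that $\varphi$ is smooth, so the inequality holds pointwise. It also shows that, at the minimizer $y$,
$$\varphi'=e^{\vartheta+y},\qquad \varphi'/\varphi''=1+e^{\vartheta+y}/I''(y).$$
Choose $\vartheta$ with $e^{\vartheta+\nu/4}=1/\nu$. The minimizer is then $y=\nu/4$, where $I''(y)=8/\nu^2$. Thus $\varphi'/\varphi''=1+\nu/8>1+K$, a contradiction. ∎

### S3 Proof of Proposition 3.4

Again we may assume that $\Sigma=I$.

**Part (a).** Let $\hat\gamma$ be the mode and let $\psi=\sqrt\nu\,|\gamma-\hat\gamma|$. Assumption 1 gives $|\log(w_t/\hat w_t)|\le\psi$. Strong convexity and integration by parts give
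$$\mathbb E_Y|\gamma-\hat\gamma|^2\le\mathbb E_Y(\gamma-\hat\gamma)^\top\nabla_\gamma F=q,$$
so $\mathbb E_Y\psi\le\sqrt{q\nu}$.

When $\nabla^2F\succeq I$, every $\sqrt\nu$-Lipschitz function satisfies $\mathbb E_Ye^\psi\le e^{\mathbb E_Y\psi+\nu/2}$ [16, Proposition 5.4.1 and Corollary 5.7.2]. Hence $\bar w\le K_1\hat w$ with $K_1=e^{\sqrt{q\nu}+\nu/2}$. Jensen's inequality gives $\hat w\le K_2\bar w$ with $K_2=e^{\sqrt{q\nu}}$. Therefore
$$Q_{\bar w}(C_{\hat w})\preceq K_1L(\hat w)\preceq K_1K_2L(\bar w)\preceq K_1K_2(1+\nu)H ,$$
and Lemma 3.1 gives the claim.

**Part (b).** All quadratic forms involved vanish on the kernel of $X$. After removing this kernel and changing coordinates in $\beta$, we may assume that $L(\bar w)=I$. Let $r_t^\top$ be the rows of $X-ZC_{\bar w}$, and set
$$\Xi=\sum_t(\omega_t-\bar w_t)z_tr_t^\top=A_\omega(C_\omega-C_{\bar w}),\qquad \Delta=A_{\bar w}^{-1/2}(A_\omega-A_{\bar w}).$$
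We have $\sum_t\bar w_t|r_t|^2\le p$ and $\sum_t\bar w_tz_t^\top A_{\bar w}^{-1}z_t\le q$. By (3),
$$\mathbb E\big(\|\Xi\|_F^2+\|\Delta\|_F^2\big)\le(p+q)\nu/R_0\le\alpha/4 .$$
With probability at least $1-\alpha$, both norms are thus at most $1/2$.

On this event, the matrix $A_{\bar w}^{1/2}A_\omega^{-1}=A_{\bar w}^{-1/2}-\Delta A_\omega^{-1}$ has norm at most $3/2$. Hence $\|A_{\bar w}^{1/2}(C_\omega-C_{\bar w})\|\le3/4$. By (1) and Theorem 3.3,
$$Q_{\bar w}(C_\omega)\preceq2L(\bar w)\preceq2(1+\nu)H,$$
and Lemma 3.1 gives the claim.

**Part (c).** We use a leave-one-out argument of the kind used for ridge regression [17]. Reduce to one column $x$, and let $r_t(Y)=x_t-z_t^\top C_Y$. If $Y_t\ge1$ and $Y'=Y-e_t$, the normal equations give $C_Y=C_{Y'}+A_{Y'}^{-1}z_tr_t(Y)$. Thus
$$r_t(Y')=(1+z_t^\top A_{Y'}^{-1}z_t)\,r_t(Y),\qquad |r_t(Y')|\le(1+\nu)|r_t(Y)| .$$
Given $\gamma$, the Poisson law satisfies $\mathbb E[\mu_t\phi(Y)\mid\gamma]=\mathbb E[Y_t\phi(Y-e_t)\mid\gamma]$ for $\phi\ge0$. Applying this with $\phi=r_t^2$, and then using the concavity of $L$, we obtain
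$$\mathbb E[Q_\mu(C_Y)\mid\gamma]\le(1+\nu)^2\,\mathbb E[L(Y)\mid\gamma]\le(1+\nu)^2L(\mu).$$

The response and a conditional draw have the same joint law as $(Y,\gamma)$. Hence $\mathbb EG_0^2=\mathbb E\,x^\top D_\mu x<\infty$. Comparing this with Lemma 3.1 at $C=0$ yields the information identity
$$\mathbb Eg^2=\mathbb EH\ge\mathbb EL(\mu),\tag{4}$$
where the inequality is from Theorem 3.3. By Lemma 3.1 again,
$$\mathbb EG[Y]^2=\mathbb E\{g^2+Q_{\bar w}(C_Y)-H\}=\mathbb EQ_\mu(C_Y).$$
The last three displays prove the claim. ∎

### S4 Tails of the working information

From here on, Assumption 2 holds. Constants may depend on $m,q,k,\beta$ and $\Sigma$.

**Lemma S.1.** Let $\Lambda=\operatorname{tr}L(1+\mu)$. Then $\mathbb E\Lambda^a<\infty$ for every $0<a<\min\{\kappa,1\}$. If $\kappa>1$, this also holds for some $a>1$. The bounds are uniform over bounded sets of $\beta$.

*Proof.* Let $\omega=1+\mu$ and $N=(D_\omega^{-1}+Z\Sigma Z^\top)^{-1}$. Write $B$ for a factor of the form $K(1+\|X\|_F)^K$, where the constant $K$ may change from line to line. By (2), $\Lambda\le B\|N\|$.

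*Step 1: a deterministic bound.* Label the observations so that $\omega_1\ge\dots\ge\omega_m$, and set $\omega_{m+1}=1$. For $1\le j\le\min\{m,q\}$, let $d_j$ be the distance from $z_j$ to the span of $z_1,\dots,z_{j-1}$, and let $P_j=d_1\cdots d_j$. We claim that
$$\|N\|\le\omega_1,\qquad \|N\|\le B\,\omega_{j+1}P_j^{-2}.\tag{5}$$

The first bound follows from $N\preceq D_\omega$. For the second, let $\sigma_j$ be the smallest singular value of the first $j$ rows of $Z$. The product of their singular values is $P_j$, so $P_j\|Z\|^{1-j}\le\sigma_j\le\|Z\|$.

Split a unit vector $y\in\mathbb R^m$ into its first $j$ coordinates $y'$ and the remainder $y''$. Then $\sigma_j|y'|\le|Z^\top y|+\|Z\||y''|$, so $\sigma_j\le|Z^\top y|+2\|Z\||y''|$. Since $|y''|^2\le\omega_{j+1}\,y^\top D_\omega^{-1}y$ and $\omega_{j+1}\ge1$,
$$\sigma_j^2\le\big(2\|\Sigma^{-1}\|+8\|Z\|^2\big)\,\omega_{j+1}\,y^\top N^{-1}y .$$
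This proves (5).

*Step 2: interpolation.* Let $a<\min\{\kappa,1\}$. We show that
$$\Lambda^a\le B\prod_t\omega_t^{\theta_t}\prod_{j\le\min\{m,q\}}d_j^{-l_j},\qquad \tau\sum_t\theta_t^2<1,\qquad l_j<q-j+1,\tag{6}$$
for some nonnegative constants $\theta_t$ and $l_j$. There are three cases.

- If $m>q$, take the geometric mean of (5) for $j=q-1$ and $j=q$. The ordering gives $(\omega_q\omega_{q+1})^{1/2}\le(\omega_1\cdots\omega_{q+1})^{1/(q+1)}$. We obtain $\sum_t\theta_t^2=a^2/(q+1)$, with $l_j=2a$ for $j<q$ and $l_q=a$.
- If $m=q$, choose $a'\in[0,a]$ with $a'<1/2$ and $a-a'<\sqrt{q/\tau}$. Raise (5) to the power $a-a'$ for $j=q-1$ and to the power $a'$ for $j=q$. Using $\omega_q\le(\omega_1\cdots\omega_q)^{1/q}$, we obtain $\sum_t\theta_t^2=(a-a')^2/q$, with $l_j=2a$ for $j<q$ and $l_q=2a'$.
- If $m<q$, use (5) with $j=m$. Then $\theta_t=0$ and $l_j=2a$.

Suppose that $\kappa>1$. As $a\uparrow1$ and $a'\uparrow1/2$, the quantity $\tau\sum_t\theta_t^2$ tends to $\tau/\tau_c<1$. Multiply (6) by $\Lambda^{2(1-a)}\le B\omega_1^{2(1-a)}$. For $a$ close to one, this gives a bound of the form (6) for $\Lambda^{2-a}$, whose exponent exceeds one.

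*Step 3: integration.* We may sum over the $m!$ labelings. It therefore suffices to integrate the right side of (6) for a fixed labeling, with no ordering constraint. Since $\omega_t^\theta\le2^\theta(1+\mu_t^\theta)$, we may replace $\omega_t$ by $\mu_t$, possibly setting some $\theta_t$ to zero.

Put $\lambda=(\beta_u+\gamma_u,\beta_v)$. For any nonnegative function $\Phi$ of the covariates, completing the Gaussian square gives
$$\mathbb E\Big[\Phi\prod_t\mu_t^{\theta_t}\,\Big|\,\gamma\Big]=\exp\Big\{(\beta_0+\gamma_0)\sum_t\theta_t+\frac{|\lambda|^2}2\sum_t\theta_t^2\Big\}\,\tilde{\mathbb E}\Phi .\tag{7}$$
Under $\tilde{\mathbb E}$, the vectors $(u_t,v_t)$ are independent with laws $\mathcal N(\theta_t\lambda,I)$.

We have $d_1\ge1$. For $j\ge2$, let $\delta_j$ be the distance from $u_j$ to the affine hull of $u_1,\dots,u_{j-1}$, and let $\mathbf n$ be the unit normal pointing from this hull to $u_j$. The vector $(-\mathbf n^\top u_1,\mathbf n)$ is orthogonal to $z_1,\dots,z_{j-1}$. It has norm at most $|z_1|$, and its inner product with $z_j$ is $\delta_j$. Hence $d_j\ge\delta_j/|z_1|$.

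Given $u_1,\dots,u_{j-1}$, the variable $\delta_j$ is the norm of a normal vector with identity covariance in dimension $q-j+1$. That vector has density at most one, whatever its mean. Thus the conditional expectation of $\delta_j^{-l}$ is bounded by a constant whenever $l<q-j+1$.

Use Hölder's inequality to separate $B$, and then integrate out the $u_j$ in decreasing order of $j$. This gives
$$\tilde{\mathbb E}\Big[B\prod_jd_j^{-l_j}\Big]\le K(1+|\lambda|)^K.$$
The resulting bound in (7) is integrable in $\gamma$, locally uniformly in $\beta$, because $\tau\sum_t\theta_t^2<1$. ∎

For the reverse direction, suppose that $m\ge q$ and $k\ge1$, and put $s=\min\{m,q+1\}$. Let $Z_*$ and $V_*$ have rows $z_t^\top$ and $v_t^\top$, for $t\le s$. Let $\xi\in\mathbb R^s$ be a unit vector minimizing $|Z_*^\top\xi|$, chosen as a measurable function of $Z_*$. For $j\le k$, define the events
$$\mathcal A_j=\Big\{\|V_*-\xi e_j^\top\|_F\le\frac1{2k}\Big\},\qquad \mathcal B(y)=\Big\{\min_{t\le s}\mu_t\ge y,\ \ |Z_*^\top\xi|^2\le\frac1y\Big\}.$$

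**Lemma S.2.** As $y\to\infty$, we have $\mathbb P(\mathcal A_j\cap\mathcal B(y))\ge y^{-\kappa-o(1)}$. Moreover, for all $m$ and $k$, $\mathbb P(\mu_1\ge y)\ge y^{-1/\sqrt\tau-o(1)}$.

*Proof.* Let $u^*$ be a unit eigenvector of $\operatorname{Cov}(\gamma_u)$ with eigenvalue $\tau$. Fix $\varepsilon>0$, and put
$$U^2=\frac{(1+\varepsilon)\log y}{\sqrt{s\tau}},\qquad \gamma^*=\sqrt{s/\tau}\;U\,\Sigma\binom{0}{u^*}.$$
Then $\gamma_u^*=\sqrt{s\tau}\,Uu^*$, $\gamma_0^*=O(U)$ and $\gamma^{*\top}\Sigma^{-1}\gamma^*=sU^2$.

Require that $|\gamma-\gamma^*|\le1$, that $|u_t-Uu^*|\le1$ for $t<s$, and that $|u_s-u_1|\le1$. The joint density on this set is at least
$$e^{-sU^2-O(U)}=y^{-(1+\varepsilon)\sqrt{s/\tau}-o(1)},$$
and the volume of the set is constant.

If $s=q+1$, then $Z_*^\top\xi=0$ automatically. If $s=q$, require also that $u_q$ lie within $y^{-1/2}$ of the affine hull of $u_1,\dots,u_{q-1}$. This hull is a hyperplane through $u_1$, so the remaining volume is at least a constant times $y^{-1/2}$. Now $z_q$ lies within $y^{-1/2}$ of the span of the other rows, which implies $|Z_*^\top\xi|\le y^{-1/2}$.

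Given $Z$ and $\gamma$, the event $\mathcal A_j$ has probability bounded away from zero, and on it $v_1,\dots,v_s$ are bounded. For $t\le s$ and large $y$, we then have
$$\eta_t\ge\sqrt{s\tau}\,U^2-O(U)\ge\log y.$$
Letting $\varepsilon\downarrow0$ proves the first claim. For the second, repeat the calculation with $s=1$, requiring only that $|\gamma-\gamma^*|$, $|u_1-Uu^*|$ and $|v_1|$ be at most one. ∎

### S5 Proofs of Theorem 4.1 and Corollary 4.2

**Part (a).** We have $\mathbb E(G_0)_j^2=m\,\mathbb E[\mu_1x_{1j}^2]$. By (7), this equals
$$m\,\mathbb E\big[\chi\,e^{\beta_0+\gamma_0+|\lambda|^2/2}\big],\qquad\text{where } 1\le\chi\le1+|\lambda|^2 .$$
It is finite if $\tau<1$.

If $\tau\ge1$, consider any line in the direction $\Sigma\binom{0}{u^*}$. Along it, the exponent plus the log-density of $\gamma$ is a polynomial of degree at most two, with quadratic coefficient $(\tau^2-\tau)/2\ge0$. The integral along every such line diverges, so the expectation is infinite.

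An average of $R$ draws has conditional second moment
$$g_j^2+\mathbb V_Y(G_0)_{jj}/R\ge\mathbb E_Y(G_0)_j^2/R,$$
so it also has infinite second moment.

**Part (b).** Proposition 3.4(c), applied given the design, yields
$$\mathbb E|G[Y]|^2\le\mathbb E\big[(1+\nu)^2\operatorname{tr}L(\mu)\big].$$
The variable $\nu$ has moments of all orders. If $k=0$, then $L(\mu)\preceq Q_\mu(I_q)=\Sigma^{-1}$, so the bound is finite. If $\tau<\tau_c$, it is finite by Hölder's inequality and Lemma S.1 with $a>1$.

**Part (c).** Here $\kappa<1$, so $m\ge q$. Let $v\in\mathbb R^m$ be the column of $X$ for the $j$th coordinate of $\beta_v$, and pad $\xi$ with zeros. On $\mathcal A_j\cap\mathcal B(y)$, the Cauchy–Schwarz inequality gives
$$v^\top(D_\mu^{-1}+Z\Sigma Z^\top)^{-1}v\ge\frac{(\xi^\top v)^2}{\xi^\top(D_\mu^{-1}+Z\Sigma Z^\top)\xi}\ge\frac y{4(1+\|\Sigma\|)} .$$
By (2), (4) and Lemma S.2, the Fisher information for this coordinate is at least $y^{1-\kappa-o(1)}$. Letting $y\to\infty$ shows that it is infinite. The statement about unbiased estimators follows from Jensen's inequality.

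**Corollary 4.2.** We may assume that $\varepsilon<1$. By Lemma S.2, with probability tending to one some group has $\mu_{i1}\ge2n^{\sqrt\tau-\varepsilon/2}$. The first such group has $Y_{i1}\ge n^{\sqrt\tau-\varepsilon/2}$ with probability tending to one. Proposition 3.2 now gives (a).

With probability tending to one, $\max_{i,t}|z_{it}|^2\le K\log n$. Theorem 3.3 then gives (b). ∎

### S6 Proof of Theorem 4.3

Let $\zeta_t=|Y_t-\mu_t|/\sqrt{1+\mu_t}$. The Poisson moment generating function, together with $e^x-1-x\le x^2$ for $|x|\le1$, gives $\mathbb E[e^{\zeta_t}\mid\mu_t]\le2e$. Moreover, $\zeta_t\sqrt{1+\mu_t}\le\zeta_t^2/2+(1+\mu_t)/2$. It follows that
$$1+Y_t\le(1+\zeta_t)(1+\mu_t),\qquad 1+\mu_t\le(2+\zeta_t^2)(1+Y_t).\tag{8}$$

**Part (a), when $\kappa\ge1$.** For $v^\circ\in\mathbb R^k$, let
$$M(v^\circ)=\frac1n\sum_iY_{i1}\,e^{|v_{i1}|^2/2}\,\mathbf 1\{|u_{i1}|\le1,\ |v_{i1}-v^\circ|\le1\}.$$
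The summands have finite variance, because the covariates are restricted to a bounded set. Their mean is $K\exp(\beta_v^\top v^\circ)$, where $K>0$ does not depend on $v^\circ$. Hence $\log\{M(e_j)/M(0)\}$ estimates the $j$th coordinate of $\beta_v$ at rate $n^{-1/2}$.

**Part (a), when $\kappa<1$.** Give group $i$ the score
$$W_i=\min\{Y_{i1},\dots,Y_{is},\,|Z_{i*}^\top\xi_i|^{-2}\}.$$
For each $j\le k$, let $i_j$ maximize $W_i$ among the groups for which $\mathcal A_j$ holds. Define $\hat\beta_v$ by the $k$ linear equations
$$\xi_i^\top V_{i*}\hat\beta_v=\sum_{t\le s}\xi_{it}\log Y_{it},\qquad i=i_1,\dots,i_k,$$
and set it to zero if they are undefined. By the definition of $\mathcal A_j$, the matrix of this system is within $1/2$ of $I_k$ in operator norm.

We may assume that $\varepsilon<1/\kappa$. Put $y=n^{1/\kappa-\varepsilon}$. By Lemma S.2, $n\,\mathbb P(\mathcal A_j\cap\mathcal B(2y))\to\infty$. A Poisson variable with mean at least $2y$ exceeds $y$ with probability tending to one. Hence $W_{i_j}\ge y$ for all $j$, with probability tending to one.

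By a union bound, with probability tending to one we also have $|\gamma_i|\le\log n$ and $\zeta_{it}\le\log^2n$ for all $i$ and $t$. On these events, (8) gives $|Y_{it}-\mu_{it}|/Y_{it}=O(y^{-1/2}\log^4n)$ in each selected group, for $t\le s$. The same bound therefore holds for $|\log Y_{it}-\eta_{it}|$. Since $|Z_{i*}^\top\xi_i|\le y^{-1/2}$, we obtain
$$\sum_{t\le s}\xi_{it}\log Y_{it}=\xi_i^\top V_{i*}\beta_v+O(y^{-1/2}\log^4n).$$
Thus $|\hat\beta_v-\beta_v|=O_P(n^{-\rho+\varepsilon/2}\log^4n)$, as required.

**Part (b).** Let $j$ index the chosen coordinate of $\beta$. For $\vartheta\in[0,1]$, let $p_\vartheta$ be the density of one group at $\beta+\vartheta e_j$. Define
$$J=L(Y+1)_{jj},\qquad T=\sum_t\frac{(Y_t-\mu_t)^2}{Y_t+1}+\gamma^\top\Sigma^{-1}\gamma .$$
The statistic $J$ does not depend on $\vartheta$. By Cauchy–Schwarz, $G[Y+1]_j^2\le JT$. Lemma 3.1 then gives $g_j^2\le J\,\mathbb E_YT$.

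By (8), we have $J\le(1+\max_t\zeta_t)\Lambda$, and $T$ has moments of all orders, uniformly in $\vartheta$. Fix $0<a<\min\{\kappa,1\}$. Hölder's inequality and Lemma S.1 give
$$\sup_{\vartheta\in[0,1]}\mathbb E_\vartheta[J^a(1+T)]<\infty .$$

Let $h\in(0,1]$. On the set $\{J\le h^{-2}\}$, write $\sqrt{p_h}-\sqrt{p_0}=-\frac12\int_0^hg_j\sqrt{p_\vartheta}\,d\vartheta$ and apply Cauchy–Schwarz. On its complement, use $(\sqrt{p_h}-\sqrt{p_0})^2\le p_h+p_0$. This yields
$$\int(\sqrt{p_h}-\sqrt{p_0})^2\le\frac h4\int_0^h\mathbb E_\vartheta\big[JT\,\mathbf 1\{J\le h^{-2}\}\big]\,d\vartheta+\mathbb P_0(J>h^{-2})+\mathbb P_h(J>h^{-2}).$$
Since $J\,\mathbf 1\{J\le h^{-2}\}\le h^{2a-2}J^a$, the first term is $O(h^{2a})$. The other two are $O(h^{2a})$ by Markov's inequality.

The squared Hellinger distance for $n$ independent groups is therefore $O(nh^{2a})$. Take $h=n^{-\rho-\varepsilon}$, and choose $a$ close enough to $\min\{\kappa,1\}$ that $2a(\rho+\varepsilon)>1$. The Hellinger distance tends to zero, and so does the total variation distance. ∎

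## References

[1] Baek, Y., Agazzi, A., Medeiros, F.A., Berchuck, S.: Scalable and calibrated sampling for Bayesian generalized linear mixed model via stochastic gradient Markov chain Monte Carlo. arXiv:2403.03007.

[2] Louis, T.A.: Finding the observed information matrix when using the EM algorithm. *J. R. Stat. Soc. B* 44 (1982).

[3] Gelfand, A.E., Sahu, S.K., Carlin, B.P.: Efficient parametrizations for generalized linear mixed models. In: *Bayesian Statistics 5* (1996).

[4] Meng, X.-L., van Dyk, D.: The EM algorithm: an old folk-song sung to a fast new tune. *J. R. Stat. Soc. B* 59 (1997).

[5] Papaspiliopoulos, O., Roberts, G.O., Sköld, M.: A general framework for the parametrization of hierarchical models. *Statist. Sci.* 22 (2007).

[6] Christensen, O.F., Roberts, G.O., Sköld, M.: Robust Markov chain Monte Carlo methods for spatial generalized linear mixed models. *J. Comput. Graph. Statist.* 15 (2006).

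[7] Tan, L.S.L., Nott, D.J.: Variational inference for generalized linear mixed models using partially noncentered parametrizations. *Statist. Sci.* 28 (2013).

[8] Tan, L.S.L.: Use of model reparametrization to improve variational Bayes. *J. R. Stat. Soc. B* 83 (2021).

[9] Mira, A., Solgi, R., Imparato, D.: Zero variance Markov chain Monte Carlo for Bayesian estimators. *Stat. Comput.* 23 (2013).

[10] Baek, Y., Berchuck, S.I.: Safe, scalable, and accurate Bayes posterior sampling for large-data generalized linear mixed models. arXiv:2604.26029 (2026).

[11] Breslow, N.E., Clayton, D.G.: Approximate inference in generalized linear mixed models. *J. Amer. Statist. Assoc.* 88 (1993).

[12] Jiang, J., Wand, M.P., Bhaskaran, A.: Usable and precise asymptotics for generalized linear mixed model analysis and design. *J. R. Stat. Soc. B* 84 (2022).

[13] Ibragimov, I.A., Has'minskii, R.Z.: *Statistical Estimation: Asymptotic Theory*. Springer (1981).

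[14] Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).

[15] Dembo, A., Zeitouni, O.: *Large Deviations Techniques and Applications*, 2nd edn. Springer (1998).

[16] Bakry, D., Gentil, I., Ledoux, M.: *Analysis and Geometry of Markov Diffusion Operators*. Springer (2014).

[17] Mourtada, J., Rosasco, L.: An elementary analysis of ridge regression with random design. *C. R. Math.* 360 (2022).
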